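# Golden GradaGrad? The Exact Convergence Exponent Without the Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** GradaGrad is a variant of AdaGrad whose learning rate can grow as well as shrink. Its $n^{-1/2}$ guarantee concerns a version in which the numerator of the learning rate is capped. We ask which schedule the update generates without the cap. Under sampling noise it is a power law whose exponent depends on the shape of the noise. For the scalar variant we prove convergence at the rate $n^{-1/(1+\sqrt{1+\rho^2})}$ on convex problems with bounded stochastic subgradients, and we show that this exponent is exact. At the default $\rho=2$ it is one over twice the golden ratio. The diagonal variant converges on bounded boxes when $\rho<1$. When $\rho>1$ its worst-case error does not tend to zero, even with exact subgradients in a fixed dimension.

## 1 Introduction

The problem studied here is
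$$
\operatorname*{minimize}_{x\in\mathcal X}\ f(x),
$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is a convex function accessed through stochastic subgradients $g_k$. AdaGrad (Duchi et al., 2011) uses the learning rate $\gamma/\sqrt{\alpha_k}$, where $\alpha_k$ accumulates squared gradients. GradaGrad (Defazio, Zhou and Xiao, 2022) replaces the squared gradient by a signed quantity $v_k$. Its positive part $v_k^+$ enlarges the denominator, and its negative part $v_k^-=\max(-v_k,0)$ enlarges the numerator.

> **Algorithm 1: Uncapped GradaGrad (scalar variant)**
>
> **Input:** $x_0\in\mathcal X$, $\gamma_0>0$, $\rho>0$, $G$. Set $\alpha_0=G^2$.
>
> For $k=0,1,\dots$, obtain $g_k$ at $x_k$. If $k\ge1$, set
> $$v_k=\|g_k\|^2-\rho\langle g_k,m_{k-1}\rangle,\qquad \alpha_k=\alpha_{k-1}+v_k^+,\qquad \gamma_k=\gamma_{k-1}\sqrt{1+v_k^-/\alpha_{k-1}}.$$
> Then set
> $$\eta_k=\gamma_k/\sqrt{\alpha_k},\qquad x_{k+1}=\operatorname{proj}_{\mathcal X}(x_k-\eta_kg_k),\qquad m_k=(x_k-x_{k+1})/\eta_k.$$

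The *diagonal variant* applies these updates separately to each coordinate of a box $\mathcal X$.

Defazio et al. obtain an $\mathcal O(n^{-1/2})$ rate after capping $\gamma_k$ at a bound on the size of the domain. They report that the cap seems unnecessary in practice and ask whether it can be removed. Their intuition is that once the inner products average out, the learning rate behaves like AdaGrad's.

We examine the question behind this intuition: *what schedule does GradaGrad actually follow?* Even when the inner products average to zero, $v_k^-$ need not, so noise alone makes the numerator grow. We prove three things.

1. With independent samples that are differentiable at a unique minimizer, the scalar learning rate follows an explicit power law. For $\rho>1$, any non-zero noise makes it decay polynomially more slowly than $n^{-1/2}$ (Theorem 2).
2. The scalar variant nevertheless converges, with no cap and no bounded domain. Its exact worst-case exponent is
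$$
\kappa=\frac1{1+\sqrt{1+\rho^2}},
$$
which is about $0.309$ for $\rho=2$ and $0.090$ for $\rho=10$ (Theorems 4 and 5).
3. The diagonal variant has a polynomial rate for $\rho<1$ and no worst-case rate for $\rho>1$ (Theorem 6).

In particular, the cap cannot be removed from the original guarantee.

**Notation and Assumptions.** Let $x_*$ minimize $f$ over $\mathcal X$. Write $f_*=f(x_*)$, $\Delta_k=f(x_k)-f_*$, $R_k=\|x_k-x_*\|$ and $\bar x_n=\frac1n\sum_{k=1}^nx_k$. Let $\mathcal F_k$ be the history before $g_k$ is drawn. We assume $\mathbb E[g_k|\mathcal F_k]\in\partial f(x_k)$, with $\|g_k\|\le G$ for the scalar variant and $\|g_k\|_\infty\le G$ for the diagonal one. The letter $C$ denotes constants that depend only on $\rho$.

Up to an index shift, our diagonal variant is Algorithm 2 of Defazio et al. with zero momentum and no cap. On $\mathbb R^d$, our scalar variant is their Algorithm 1 with the initialization and clipping level used in their theory. We omit the clipping because it never acts: it limits $v_k^-$ to $\big((1+v_k^-/\|g_k\|^2)^2-1\big)\alpha_{k-1}$, which is at least $2v_k^-$.

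## 2 Related Work

The closest result is Theorem 3 of Defazio et al. (2022), which bounds the expected error of the capped method on a bounded domain. We reuse their observation that the inner products telescope into function values. We know of no earlier convergence rate or counterexample for the uncapped method.

Step sizes driven by products of consecutive gradients originate with Kesten (1958). Plakhov and Cruz (2005) analyse a capped multiplicative rule, for which the mean increment of the logarithm of the step size decides between convergence and divergence. Our Lemma 1 takes the same viewpoint. In GradaGrad the increments are of order $1/k$, so their mean determines an exponent. Hyper-gradient descent (Baydin et al., 2018) uses the same signal, and Chu et al. (2025) analyse it for smooth convex objectives.

DoG (Ivgi et al., 2023), D-Adaptation (Defazio and Mishchenko, 2023) and FlexGrad (Barros et al., 2026) also let a numerator grow. They use distances or gradient sums, so their guarantees do not cover GradaGrad. Barros et al. remark that the function-gap argument behind D-Adaptation has no evident coordinate-wise form. Theorem 6 shows that for GradaGrad the corresponding obstacle causes an actual failure.

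Periodic gradient sequences were used against Adam by Reddi et al. (2018). In our example the period is generated by the method itself on one deterministic objective. Our upper bound uses the supermartingale normalization of Robbins and Siegmund (1971).

## 3 The Schedule of GradaGrad

Suppose that $v_k^+$ and $v_k^-$ have long-run averages $P$ and $N$. Then $\alpha_k\approx Pk$, and $\log\gamma_k^2$ gains about $N/(Pk)$ per step. This gives a power law.

**Lemma 1.** *Let $P>0$ and $N\ge0$. If $\limsup\frac1n\sum_{k\le n}v_k^+\le P$ and $\liminf\frac1n\sum_{k\le n}v_k^-\ge N$, then*
$$
\eta_n\ge n^{-(1-N/P)/2-o(1)}.
$$
*If the two averages converge to $P$ and $N$, then $\gamma_n=n^{N/(2P)+o(1)}$ and $\eta_n=n^{-(1-N/P)/2+o(1)}$.*

For independent samples, both averages are determined by the noise at the solution.

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$, $f=\mathbb Ef(\cdot,\xi)$ and $g_k\in\partial f(x_k,\xi_k)$, where the $\xi_k$ are i.i.d. and each $f(\cdot,\xi)$ is convex and $G$-Lipschitz. Suppose that $x_*$ is unique, that $\zeta=\nabla f(x_*,\xi)$ exists almost surely, and that $\mathbb E\|\zeta\|^2>0$. Let $\zeta'$ be an independent copy of $\zeta$. Then, almost surely, the scalar variant satisfies*
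$$
\eta_n=n^{-\kappa_\zeta+o(1)},\qquad \gamma_n=n^{1/2-\kappa_\zeta+o(1)},\qquad\text{where}\quad \kappa_\zeta=\frac{\mathbb E\|\zeta\|^2}{2\,\mathbb E\big(\|\zeta\|^2-\rho\langle\zeta,\zeta'\rangle\big)^+}.
$$
*If $\rho>1$, then $\kappa_\zeta<1/2$. If $\rho\ge\sqrt2$, then $\kappa_\zeta\ge1/(1+\rho)$, with equality for symmetric two-point noise.*

For $\rho>1$, any finite cap is therefore eventually reached on all of these problems. Scaling the noise down does not help, since $\kappa_\zeta$ is scale invariant.

## 4 Convergence Without the Cap

### 4.1 Controlling the numerator

Put
$$
s=\sqrt{1+\rho^2},\qquad \theta=\frac{s-1}{s+1},\qquad c=\frac{s-1}{s},\qquad p_k=\langle g_k,m_{k-1}\rangle,
$$
so that $\kappa=(1-\theta)/2$. For uncorrelated gradients with equal second moments, Cauchy–Schwarz gives $\mathbb E|v_k|\le s\,\mathbb Ev_k$, that is, $N/P\le\theta$. The next lemma is a pathwise form of this bound.

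**Lemma 3.** *For $k\ge1$,*
$$
v_k^--\theta v_k^+\le c\rho\,p_k+\frac c2\big(\|g_{k-1}\|^2-\|g_k\|^2\big).
$$

The last term telescopes. So does the first, after multiplication by $\eta_{k-1}$, because convexity gives (Defazio et al., 2022, Lemma 1)
$$
\mathbb E[\eta_{k-1}p_k|\mathcal F_k]=\mathbb E[\langle g_k,x_{k-1}-x_k\rangle|\mathcal F_k]\le\Delta_{k-1}-\Delta_k.\tag{1}
$$
We use these facts to show that $\gamma_k\alpha_k^{-\theta/2}$ stays bounded. This bound takes the place of the cap.

**Theorem 4.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the scalar variant satisfies*
$$
f(\bar x_n)-f_*\le\frac1n\sum_{k=1}^n\Delta_k\le\frac{C}{\delta^{C}}\left(\frac{GR_0^2}{\gamma_0\sqrt n}+\frac{G\gamma_0+\Delta_0}{n^{\kappa}}\right).
$$

### 4.2 The exponent is exact

Lemma 3 is an equality when $g_k$ equals $qg_{k-1}$ or $-g_{k-1}/q$, where $q=\sqrt\theta$ and no projection occurs. A random choice between these two moves can have mean zero. Confining the resulting noise to a long but finite ladder of magnitudes changes the exponent arbitrarily little.

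**Theorem 5.** *For every $\rho>0$ and $\varepsilon>0$ there is a problem on $\mathbb R^2$ with $G=1$ such that, for every $x_0$ and $\gamma_0$, the scalar variant almost surely satisfies*
$$
f(\bar x_n)-f_*\ge n^{-\kappa-\varepsilon}\qquad\text{for all large }n.
$$
*For $\rho>1$, the same holds on a problem with i.i.d. convex samples if $\kappa$ is replaced by $1/(1+\rho)$.*

### 4.3 The diagonal variant

For the diagonal variant, (1) holds only after summing over coordinates. Oscillation in some coordinates can then pay for growth of the learning rate in another.

**Theorem 6.** *Consider the diagonal variant on a box with sides of length at most $D$.*

*(a) If $0<\rho<1$ and $\omega=\sqrt{1-\rho^2}$, then*
$$
\mathbb Ef(\bar x_n)-f_*\le CdG\left(\frac{D^2}{\gamma_0\sqrt n}+\frac{\gamma_0}{n^{\omega/(1+\omega)}}\right).
$$

*(b) If $\rho>1$, there are $d=d(\rho)$ and $c_0=c_0(\rho,\gamma_0)>0$ with the following property. For every large $n$ there is a convex piecewise linear problem in dimension $d$, with exact subgradients, $G=1$ and $D=2$, on which*
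$$
f(\bar x_n)-f_*\ge c_0.
$$
*For $\rho=2$ one may take $d=102$.*

In the example for (b), a ring of coordinates acts as a clock. It feeds a tiny square-wave gradient to another coordinate $u$, whose numerator grows to order $\sqrt n$. When $u$ then meets a gradient of ordinary size, it bounces between the walls of the box for a constant fraction of the run.

## 5 Discussion

Theorem 4 cannot hold in expectation for all $\rho$. Take $f(x,\xi)=\tau|x|+(1-\tau)\xi x$ on $\mathbb R$, with uniform signs $\xi$, $G=1$ and $x_0=1$. With probability $2^{-n}$ the first $n$ signs are negative, and then $\gamma_k=\gamma_0\big(1+(\rho-1)(1-2\tau)^2\big)^{k/2}$ for $k<n$. For $\rho>4$ and small $\tau>0$, the expected error therefore grows exponentially.

The noise that attains $\kappa$ in Theorem 5 is conditionally unbiased but depends on the past. For the narrower class of i.i.d. convex samples, our results place the worst-case exponent between $\kappa$ and $1/(1+\rho)$ when $\rho>1$. At the default value this is the interval from $0.309$ to $1/3$. The objective in Theorem 6(b) depends on the horizon through one coefficient. We do not treat momentum, or the diagonal variant at $\rho=1$.

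## Conclusion

Without its cap, GradaGrad turns gradient noise into polynomial growth of its numerator. For a scalar learning rate, convexity limits this growth and leaves the exact exponent $1/(1+\sqrt{1+\rho^2})$. For coordinate-wise learning rates with $\rho>1$, no worst-case convergence guarantee remains.

## A Convergence Theory

Dividing $f$ and $g_k$ by $G$ leaves the iterates and $\gamma_k$ unchanged, so we take $G=1$. Projection is non-expansive, hence $\|m_k\|\le\|g_k\|\le1$. It follows that $v_k^+\le1+\rho$ and $v_k^-\le\rho$, and therefore
$$
\alpha_k\le(2+\rho)\alpha_{k-1},\qquad \alpha_k\le1+(1+\rho)k,\qquad \gamma_k\le\sqrt{1+\rho}\,\gamma_{k-1}.\tag{2}
$$
In particular, the potentials below are bounded at each fixed time. Define $e_k=\alpha_{k-1}^{-1/2}-\alpha_k^{-1/2}$ and $\bar e_k=\mathbb E[e_k|\mathcal F_k]$. Then
$$
\sum_{k\ge1}e_k\le1,\qquad \frac{v_k^+}{2\alpha_k^{3/2}}\le e_k\le\frac{v_k^+}{2\alpha_{k-1}^{3/2}}.\tag{3}
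$$

### A.1 Bounding the numerator

*Proof of Lemma 3.* Write $g,m,v,p$ for $g_k,m_{k-1},v_k,p_k$. Since $v=\langle g,g-\rho m\rangle$ and $\|g\|^2=v+\rho p$,
$$
2s|v|\le s^2\|g\|^2+\|g-\rho m\|^2=2s^2v+2\rho^3p+\rho^2\big(\|m\|^2-\|g\|^2\big).
$$
Now use $|v|-sv=(s+1)(v^--\theta v^+)$, $\rho^2/(s(s+1))=c$ and $\|m\|\le\|g_{k-1}\|$. ∎

**Lemma 7.** *For any constants $\theta,c\in(0,1)$, put*
$$
b_k=2\alpha_k-1,\qquad\lambda_k=b_k^{-1-\theta/2},\qquad W_k=\gamma_k\lambda_k\big(b_k+\tfrac c2\|g_k\|^2\big).
$$
*Then for $k\ge1$,*
$$
W_k\le(1+Ce_k)W_{k-1}+\gamma_{k-1}\lambda_{k-1}\Big[v_k^--\theta v_k^+-\tfrac c2\big(\|g_{k-1}\|^2-\|g_k\|^2\big)\Big].
$$

*Proof.* If $v_k<0$, then $\alpha$, $b$ and $\lambda$ do not change, and $\gamma_k\le\gamma_{k-1}(1+v_k^-/(2\alpha_k))$. Since $b_k+\frac c2\|g_k\|^2\le2\alpha_k$, we get
$$
W_k\le\gamma_{k-1}\lambda_{k-1}\big(b_{k-1}+\tfrac c2\|g_k\|^2+v_k^-\big),
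$$
which is the claim.

If $v_k\ge0$, then $\gamma$ does not change and $\lambda_k\le\lambda_{k-1}$. Taylor's theorem gives
$$
\lambda_kb_k=(b_{k-1}+2v_k)^{-\theta/2}\le\lambda_{k-1}b_{k-1}\Big(1+\frac{3v_k^2}{2b_{k-1}^2}\Big)-\theta\lambda_{k-1}v_k.
$$
Finally $b_{k-1}\ge\alpha_{k-1}\ge1$, so (2) and (3) give $v_k^2/b_{k-1}^2\le Ce_k$. ∎

We now return to the constants $\theta,c$ of Section 4.1.

**Lemma 8.** *Let $H=2+2\log(3/\delta)$ and $\Gamma=C\delta^{-C}(\gamma_0+\Delta_0)$, with $C$ large enough. With probability at least $1-2\delta/3$,*
$$
\sum_{k\ge1}\bar e_k\le H\qquad\text{and}\qquad\gamma_k\le\Gamma\alpha_k^{\theta/2}\quad\text{for all }k\ge0.
$$

*Proof.* We have $\exp(-t)\le1-t/2$ on $[0,1]$, so $\exp\sum_{j\le k}(\bar e_j/2-e_j)$ is a supermartingale. By (3), $\mathbb E\exp(\frac12\sum_k\bar e_k)\le\exp(1)$. By Markov's inequality, the first bound fails with probability at most $\delta/3$.

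Let $Y_k=W_k+c\rho\lambda_k\sqrt{\alpha_k}\,\Delta_k$. By Lemma 3, the last term in Lemma 7 is at most $c\rho\lambda_{k-1}\sqrt{\alpha_{k-1}}\,\eta_{k-1}p_k$. The weight $\lambda_k\sqrt{\alpha_k}$ is non-increasing, so (1) yields
$$
\mathbb E[Y_k|\mathcal F_k]\le(1+C\bar e_k)Y_{k-1}.
$$
Thus $Y_k/\prod_{j\le k}(1+C\bar e_j)$ is a non-negative supermartingale, and $Y_0\le2\gamma_0+\rho\Delta_0$. By the maximal inequality, the probability that it ever exceeds $3(2\gamma_0+\rho\Delta_0)/\delta$ is at most $\delta/3$. Outside the two exceptional events,
$$
\gamma_k(2\alpha_k)^{-\theta/2}\le Y_k\le3\exp(CH)(2\gamma_0+\rho\Delta_0)/\delta.\qquad∎
$$

### A.2 Proof of Theorem 4

Let $Q_k=R_{k+1}^2/\gamma_k$ and $h=\sqrt{1+\rho}$. Expanding the projected step and using $\gamma_k\ge\gamma_{k-1}$ gives, for $k\ge1$,
$$
Q_k\le Q_{k-1}-\frac{2\langle g_k,x_k-x_*\rangle}{\sqrt{\alpha_{k-1}}}+2e_kR_k+\frac{\gamma_k\|g_k\|^2}{\alpha_k}.
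$$
We bound the last two terms using
$$
2R_k\le Q_{k-1}+\gamma_{k-1},\qquad\frac{\gamma_k\|g_k\|^2}{\alpha_k}\le\frac{h\gamma_{k-1}v_k^+}{\alpha_{k-1}}+\frac{h\rho\,\eta_{k-1}p_k}{\sqrt{\alpha_{k-1}}}.
$$
Set $U_k=Q_k+h\rho\Delta_k/\sqrt{\alpha_k}$ and $w_k=(1+h)\gamma_{k-1}v_k^+/\alpha_{k-1}$. By (1), (3) and convexity,
$$
\mathbb E[U_k|\mathcal F_k]\le(1+\bar e_k)U_{k-1}-\frac{2\Delta_k}{\sqrt{\alpha_{k-1}}}+\mathbb E[w_k|\mathcal F_k].\tag{4}
$$

Let $I_k$ indicate the event that $\sum_{j\le k}\bar e_j\le H$ and that $\gamma_j\le\Gamma\alpha_j^{\theta/2}$ for all $j<k$. It is $\mathcal F_k$-measurable and non-increasing in $k$. Multiply (4) by $I_k/\prod_{j\le k}(1+\bar e_j)$, take expectations and telescope:
$$
2\exp(-H)\,\mathbb E\sum_{k=1}^n\frac{I_k\Delta_k}{\sqrt{\alpha_{k-1}}}\le\mathbb EU_0+\mathbb E\sum_{k=1}^nI_kw_k.
$$
Since $R_1\le R_0+\gamma_0$, we have $U_0\le C(R_0^2/\gamma_0+\gamma_0+\Delta_0)$. By (2) and comparison with an integral,
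$$
\sum_{k=1}^nI_kw_k\le C\Gamma\sum_{k=1}^n(\alpha_k-\alpha_{k-1})\alpha_k^{\theta/2-1}\le C\Gamma n^{\theta/2}.
$$
Also $\alpha_{k-1}\le Cn$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_{k=1}^nI_k\Delta_k\le C\delta^{-C}\sqrt n\,\big(R_0^2/\gamma_0+(\gamma_0+\Delta_0)n^{\theta/2}\big).
$$
On the event of Lemma 8 every $I_k$ equals one. Dividing by $n$ and applying Jensen's inequality completes the proof. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Fix $P'>P$. For large $k$ we have $\alpha_{k-1}\le P'k$. Since $v_k$ is bounded,
$$
\log\frac{\gamma_n^2}{\gamma_0^2}=\sum_{k\le n}\log\Big(1+\frac{v_k^-}{\alpha_{k-1}}\Big)\ge\sum_{k\le n}\frac{v_k^-}{P'k}-\mathcal O(1)\ge\Big(\frac N{P'}-o(1)\Big)\log n,
$$
where the last step is summation by parts. Let $P'\downarrow P$ and use $\alpha_n=\mathcal O(n)$. If the averages converge, then $\alpha_k=(P+o(1))k$, and $\log(1+t)\le t$ gives the matching upper bound. ∎

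*Proof of Theorem 2.* Apply Theorem 4 with $n=2^j$ and $\delta=j^{-2}$. The Borel–Cantelli lemma and $\Delta_k\ge0$ show that $\frac1n\sum_{k\le n}\Delta_k\to0$ almost surely. Since $x_*$ is unique, $f-f_*$ is bounded away from zero outside each ball around $x_*$. So for each $r>0$ the set $\{k:R_k>r\}$ has density zero.

Let $\zeta_k=\nabla f(x_*,\xi_k)$ and
$$
\psi_r(\xi)=\sup\{\|g-\nabla f(x_*,\xi)\|:g\in\partial f(x,\xi),\ \|x-x_*\|\le r\}\le2.
$$
The strong law of large numbers gives $\limsup\frac1n\sum_{k\le n}\|g_k-\zeta_k\|\le\mathbb E\psi_r$. The right side tends to zero with $r$, by upper semicontinuity of the subdifferential and dominated convergence.

Hence $v_k^\pm$ has the same limiting average as $(\|\zeta_k\|^2-\rho\langle\zeta_k,\zeta_{k-1}\rangle)^\pm$. By the strong law on even and odd indices, these averages are $P=\mathbb EV^+$ and $N=\mathbb EV^-$, where $V=\|\zeta\|^2-\rho\langle\zeta,\zeta'\rangle$. Since $\mathbb E\zeta=\nabla f(x_*)=0$, we have $P-N=\mathbb E\|\zeta\|^2>0$. Lemma 1 now gives the formula for $\kappa_\zeta$.

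If $\rho>1$, then $V<0$ whenever $\zeta$ and $\zeta'$ are both close enough to a given non-zero point of their support. Thus $N>0$ and $\kappa_\zeta<1/2$.

If $\rho\ge\sqrt2$, then any vectors $a,b$ with inner product $p$ satisfy
$$
(\rho p-\|a\|^2)^++(\rho p-\|b\|^2)^+\le\tfrac{\rho-1}2\|a+b\|^2.
$$
When both terms are positive, this reduces to $2p\le\|a\|^2+\|b\|^2$. When only one is positive, say the first, it reduces to $2p\le(\rho+1)\|a\|^2+(\rho-1)\|b\|^2$, which holds because $\rho^2-1\ge1$. Taking expectations at $(\zeta,\zeta')$ gives $2N\le(\rho-1)\mathbb E\|\zeta\|^2$, that is, $\kappa_\zeta\ge1/(1+\rho)$. For symmetric two-point noise, $V=(1\pm\rho)\|\zeta\|^2$ with equal probabilities, and equality holds. ∎

### A.4 Proof of Theorem 5

We may assume $\varepsilon<1/2$. Let $q=\sqrt\theta=\rho/(s+1)$, so that $\rho q=s-1$. Note also that $1+\theta=2s/(s+1)$.

**The noise.** Fix $L\ge3$. Say that a real number $\zeta$ is at level $j\in\{0,\dots,L\}$ if $|\zeta|=q^j/2$. Let $\zeta_0=\pm1/2$ with equal probabilities. From a level $0<j<L$, set
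$$
\zeta_k=\begin{cases}q\,\zeta_{k-1}&\text{with probability }1/(1+\theta),\\-\zeta_{k-1}/q&\text{with probability }\theta/(1+\theta).\end{cases}
$$
From level $0$ or $L$, move to the adjacent level with a uniformly random sign. In all cases $\mathbb E[\zeta_k|\mathcal F_k]=0$.

Let $V_k=\zeta_k^2-\rho\zeta_k\zeta_{k-1}$. From an interior level,
$$
\mathbb E[V_k^+|\mathcal F_k]=\frac{1+\rho q}{1+\theta}\zeta_{k-1}^2=\frac{s+1}2\zeta_{k-1}^2,\qquad \mathbb E[V_k^-|\mathcal F_k]=\frac{\rho q-\theta}{1+\theta}\zeta_{k-1}^2=\frac{s-1}2\zeta_{k-1}^2.
$$
From a boundary level, $|V_k|\le C\zeta_{k-1}^2$.

The levels form an irreducible birth–death chain, with stationary law $\pi$. Detailed balance shows that $\pi_j\theta^j/4$ has a common value $J>0$ at the interior levels. At levels $0$ and $L$ it equals $J/(1+\theta)$ and $J\theta/(1+\theta)$. By the ergodic theorem for finite Markov chains, the averages of $V_k^+$ and $V_k^-$ converge almost surely to
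$$
P=J\Big(\frac{s+1}2L+\mathcal O(1)\Big),\qquad N=J\Big(\frac{s-1}2L+\mathcal O(1)\Big),
$$
with constants depending only on $\rho$. Choose $L$ so that $N>0$ and $N/P>\theta-\varepsilon/2$.

**The objective.** For $0<\tau\le1/8$, let $\phi(y)=\tau\max(y,-4y)$, with the convention $\phi'(0)=\tau$. Let $f$ be $\phi$ applied to the second coordinate, and write $y_k$ for the second coordinate of $x_k$. The oracle returns $g_k=(\zeta_k,\phi'(y_k))$.

Then $\|g_k\|\le1$ and $|v_k-V_k|\le16(1+\rho)\tau^2$. Fix $\tau$ small enough in terms of $P$, $N$ and $\varepsilon$. Almost surely $\alpha_k\to\infty$, and hence $\eta_{k+1}/\eta_k\to1$. By Lemma 1, also $\eta_k\ge k^{-\kappa-\varepsilon/2}$ for large $k$.

**The average iterate.** Since $\sum_k\eta_k=\infty$, the sequence $y_k$ changes sign infinitely often. Let $k$ be large with $y_{k-1}\ge0>y_k$. Then $y_k\ge-\tau\eta_{k-1}$ and $y_{k+1}=y_k+4\tau\eta_k$, so
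$$
0<y_{k+1}<4\tau\eta_k,\qquad y_k+y_{k+1}\ge\tau\eta_k.
$$
The next negative value occurs by time $k+6$. Pairing each late negative term with its successor gives
$$
\sum_{k\le n}y_k\ge\big(\tfrac16-o(1)\big)\,\tau\sum_{k\le n}\eta_k.
$$
Here the initial segment and a possible unpaired last term are absorbed because $1+\eta_{n-1}=o(\sum_{k\le n}\eta_k)$. Since $f_*=0$, for large $n$ we obtain
$$
f(\bar x_n)-f_*\ge\frac{\tau^2}{7n}\sum_{k\le n}\eta_k\ge n^{-\kappa-\varepsilon}.
$$

For the last statement, take $\zeta_k=\pm1/2$ independently and uniformly. Then $g_k$ is a subgradient of the convex sample $(t,y)\mapsto\zeta_kt+\phi(y)$, and $N/P=(\rho-1)/(\rho+1)$. The same argument applies. ∎

### A.5 Proof of Theorem 6(a)

Fix a coordinate and drop its index. As in Lemma 3,
$$
2\omega|v_k|\le\omega^2g_k^2+(g_k-\rho m_{k-1})^2\le2v_k+\rho^2(g_{k-1}^2-g_k^2).
$$
So the bracket in Lemma 7 is non-positive for the constants $\theta'=(1-\omega)/(1+\omega)$ and $c'=1-\omega$. Together with (2) and (3), this gives $\gamma_n\le C\gamma_0n^{\theta'/2}$ on every sample path.

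The bound $2g_jm_{j-1}\le g_j^2+g_{j-1}^2$ gives $\alpha_k\ge1+\sum_{j=1}^kv_j\ge(1-\rho)\sum_{j=1}^kg_j^2$. Hence $\sum_{k=1}^n\eta_kg_k^2\le C\gamma_n\sqrt n$. Moreover $(\eta_k^{-1}-\eta_{k-1}^{-1})^+\le(\sqrt{\alpha_k}-\sqrt{\alpha_{k-1}})/\gamma_0$. Expanding the projected step and summing therefore yields
$$
\sum_{k=1}^ng_k(x_k-x_*)\le\frac{D^2\sqrt{\alpha_n}}{2\gamma_0}+C\gamma_0n^{(1+\theta')/2}.
$$
Sum over coordinates, take expectations, divide by $n$ and use convexity. The exponent is $(1-\theta')/2=\omega/(1+\omega)$. ∎

### A.6 Proof of Theorem 6(b)

We first need a non-asymptotic form of Lemma 1.

**Lemma 9.** *Suppose that $v_1,\dots,v_k$ agree with an $M$-periodic sequence whose positive and negative parts sum over one period to $P\in(0,1]$ and $\vartheta P$. Put $t_k=1+Pk/M$. Then, with constants depending only on $\vartheta$,*
$$
\log\alpha_k=\log t_k+\mathcal O(P),\qquad\log(\eta_k/\gamma_0)=\tfrac{\vartheta-1}2\log t_k+\mathcal O(P).
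$$

*Proof.* During period $i=0,1,\dots$, both $\alpha$ and $t$ lie in $[1+iP,\,1+(i+1)P]$. This proves the first claim. Over that period, each of $\log\gamma^2$ and $\vartheta\log t$ increases by $\vartheta P/(1+iP)+\mathcal O(P^2/(1+iP)^2)$. These errors sum to $\mathcal O(P)$, and an incomplete period contributes $\mathcal O(P)$. ∎

**The problem.** Choose an even $M\ge4$ such that
$$
\vartheta_1=\frac{\rho-1}{10+3\rho}\quad\text{and}\quad\vartheta_2=\frac{(M-2)(\rho-1)}{2(1+\rho)}\quad\text{satisfy}\quad\vartheta_1\vartheta_2>1.
$$
Then $\vartheta_1<1/3$ and $\vartheta_2>3$. For $\rho=2$ we can take $M=100$.

The variables are $(y,u,z)\in[0,1]^M\times[-1,1]\times[0,\frac14]$. In this proof $y_j$ denotes the $j$th entry of $y$, with $j$ taken modulo $M$. Let $\sigma_j=1$ for $0\le j<M/2$ and $\sigma_j=-1$ for $M/2\le j<M$, extended periodically. Define
$$
\ell_j(y)=3y_j-y_{j+1}-y_{j+2},\qquad f(y,u,z)=\max_j\{\varepsilon\ell_j(y)+\mu\sigma_ju\}+\tfrac14\max\{z,\ 2|u|-1-z\}.
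$$
Here $\varepsilon>0$ is a small constant depending on $\rho$ and $\gamma_0$, and $\mu>0$ will tend to zero as $n$ grows. Constants in $\asymp$ and $\lesssim$ are independent of $\mu$ and of time.

The first maximum is at least the average of its entries, which is $\varepsilon\sum_jy_j/M\ge0$. Thus $f\ge z/4$ and $f_*=f(0)=0$. The oracle uses an active affine piece of each maximum, and prefers the piece $z$ in a tie. For small $\varepsilon$ and $\mu$ we have $\|g_k\|_\infty\le1$.

We start with $y_0=2\varepsilon\gamma_0$, $y_1=\varepsilon\gamma_0$ and all other coordinates zero. Let $T$ be the first time at which $|u_T|>1/2$. Before time $T$ the piece $z$ is used, so $z_k=0$ for $k\le T$.

**The clock.** Define the decreasing sequence
$$
\bar\eta_k=\gamma_0\big(1+(10+3\rho)\varepsilon^2k/M\big)^{(\vartheta_1-1)/2}.
$$
Let $k<T$ satisfy $\mu\le\varepsilon^2\bar\eta_k$, and put $j=k\bmod M$. We claim that at time $k$,
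$$
y_j\in[1.9,\,2.1]\,\varepsilon\bar\eta_k,\qquad y_{j+1}\in[0.95,\,1.05]\,\varepsilon\bar\eta_k,\qquad y_i=0\ \text{ for all other }i.\tag{5}
$$
Under (5), $\ell_j-\ell_{j+1}=3y_j-4y_{j+1}\ge1.5\,\varepsilon\bar\eta_k$, and every other $\ell_i$ satisfies $\ell_i\le0\le\ell_{j+1}$. The terms $\mu\sigma_iu$ differ by at most $\mu$. So (5) makes $j$ the unique maximizer in the first term of $f$.

We prove (5) by induction. It holds at $k=0$. Suppose it holds through time $k$. Then every entry of $y$ has received a shift of the periodic gradient sequence $-\varepsilon,-\varepsilon,3\varepsilon,0,\dots,0$. The upward steps were not projected, provided $3\varepsilon\gamma_0<1$. The corresponding values of $v$ are
$$
\varepsilon^2,\quad(1-\rho)\varepsilon^2,\quad(9+3\rho)\varepsilon^2,\quad0,\ \dots,\ 0.
$$
By Lemma 9, every entry of $y$ has learning rate $(1+\mathcal O(\varepsilon^2))\bar\eta_l$ at each time $l\le k$. Also $\bar\eta_{l+1}/\bar\eta_l=1+\mathcal O(\varepsilon^2)$. Both constants depend only on $\rho$.

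For small $\varepsilon$, the downward step at time $k$ exceeds $2.1\varepsilon\bar\eta_k$, so projection resets $y_j$ to zero. The entries $y_{j+1}$ and $y_{j+2}$ have now risen from zero by two steps and one step respectively, each of length $(1+\mathcal O(\varepsilon^2))\varepsilon\bar\eta_{k+1}$. (For $k=0$, the starting point supplies the earlier step.) This proves (5) at time $k+1$.

**Growth of the numerator.** From now on $\eta_k,\alpha_k,\gamma_k,v_k$ refer to the coordinate $u$. At the times covered by the claim, its gradient is $\mu\sigma_k$ and its earlier steps were not projected. So $v_k$ equals $(1+\rho)\mu^2$ twice per period and $(1-\rho)\mu^2$ otherwise. With $\nu=(\vartheta_2-1)/2>1$, Lemma 9 gives
$$
\alpha_k\asymp1+\mu^2k,\qquad\eta_k\asymp(1+\mu^2k)^\nu.\tag{6}
$$

Let $T_*=\mu^{-2-1/\nu}$ and $k_0=\lfloor KT_*\rfloor$, where $K$ is a constant. For fixed $K$,
$$
\bar\eta_{k_0}\asymp\mu^{(\vartheta_2-\vartheta_1\vartheta_2)/(\vartheta_2-1)},
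$$
and this exponent is less than one. For small $\mu$, the condition $\mu\le\varepsilon^2\bar\eta_k$ therefore holds for all $k\le k_0$.

Fix $K$ so large that (6) forces $\mu\eta_{k_0}>1$ if $k_0<T$. A step of that length leaves $[-\frac12,\frac12]$. Hence $T\le k_0+1$, and (6) holds for all $k<T$.

For a lower bound on $T$, note that for $1\le k<T$,
$$
|\eta_k-\eta_{k-1}|\le\frac{\eta_{k-1}|v_k|}{2\alpha_{k-1}}\lesssim\mu^2(1+\mu^2T)^{\nu-1}.
$$
The partial sums of $\sigma_k$ are bounded by $M$, so summation by parts gives
$$
\frac12<|u_T|\le\mu\Big|\sum_{k<T}\eta_k\sigma_k\Big|\le\mu M\Big(\eta_{T-1}+\sum_{1\le k<T}|\eta_k-\eta_{k-1}|\Big)\lesssim\mu(1+\mu^2T)^\nu.
$$
For small $\mu$ we conclude that
$$
T\asymp T_*,\qquad\alpha_{T-1}\asymp\mu^2T,\qquad\gamma_{T-1}^2=\eta_{T-1}^2\alpha_{T-1}\asymp T.\tag{7}
$$

**The failure.** For $k\ge T$, whatever gradients occur,
$$
\eta_k^2\ge\frac{\gamma_{T-1}^2}{\alpha_{T-1}+(1+\rho)(k-T+1)}.
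$$
By (7) there is a constant $c_1\in(0,1)$ such that, for small $\mu$, we have $\eta_k\ge8$ throughout $T\le k\le(1+c_1)T$.

The term $2|u|-1-z$ strictly exceeds $z$ at time $T$, and also whenever $|u|=1$. At such times the gradient in $u$ has the sign of $u$ and magnitude at least $\frac12-\mu\ge\frac14$. The step then has length at least two and sends $u$ to the opposite wall. By induction, this term stays active throughout the interval.

During the interval, the gradient in $z$ is therefore $-1/4$. By (2), the learning rate of $z$ is at least $\gamma_0/\sqrt{1+(1+\rho)k}$. So $z_k=1/4$ from time $T+\mathcal O(\sqrt T)$ until time $(1+c_1)T$.

Given a large $n$, choose $\mu$ so that $KT_*=n/4$. Then $T\asymp n$ and $(1+c_1)T\le n$. Consequently
$$
f(\bar x_n)-f_*\ge\frac1{4n}\sum_{k=1}^nz_k\ge\frac{c_1T-\mathcal O(\sqrt T)}{16n}\ge c_0>0.\qquad∎
$$
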